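# Testing for equivalence of pre-trends with the constrained bootstrap: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dette and Schumann (2024) assess parallel trends with a bootstrap test for the largest placebo effect. Their main theorem makes three claims: the test has asymptotic level α, it attains this level when the largest effect is unique, and it is consistent. We give a short proof based on two elementary bounds for the bootstrap p-value. It establishes the second and third claims in full. The first claim is false as stated. We prove it under an explicit condition on ties, give counterexamples, and compute the limiting rejection probability at every point of the null hypothesis. The same proof shows that all three claims hold without restriction if the critical value is capped at the equivalence threshold.

## 1 Introduction

Difference-in-Differences (DiD) estimates are credible only if the treatment and control groups would have followed parallel trends without treatment. Insignificant placebo effects are weak evidence for this, because the usual pre-test may have little power (Roth, 2022). Dette and Schumann (2024), henceforth DS, therefore take as their null hypothesis that the largest placebo effect is at least a threshold δ. Their main result, Theorem 4.1, concerns a constrained bootstrap test of this hypothesis. Its proof is delegated to the arguments of Dette et al. (2018).

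We give a short, self-contained argument. The bootstrap p-value is the normal probability of a box, which is an intersection of half-spaces. Keeping only the tightest half-space gives an upper bound. Discarding the half-spaces that are slack at the true parameter gives a lower bound. Consistency follows from the first bound and the level from the second, and the two coincide when the largest effect is unique.

We do not prove the theorem exactly as printed, because **its part (1) is false**. With two placebo effects and α = 0.45, the limiting rejection probability under the null can exceed 0.53. For any fixed α, including 0.05, it can be arbitrarily close to one when there are many placebo effects. We prove parts (2) and (3) at full strength and determine exactly when part (1) holds. We also prove all three parts at full strength for the test that never declares equivalence when the estimate itself reaches δ. The other results of DS concern different tests and are not affected.

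The closest work is Dette et al. (2018, Theorem 4.2 of the arXiv version) and Bastian et al. (2023, Theorem 2.1). The latter contains the shortest earlier argument that we know. Both bound the level only when the α-quantile of the limit distribution is negative, a hypothesis that DS omit. The idea of comparing the bootstrap statistic with a maximum over the true extremal set comes from these papers, and our lower bound is a version of it. Our upper bound is the single-coordinate comparison behind intersection-union tests (Berger and Hsu, 1996). Studying a bootstrap test through its p-value is standard (Beran, 1988; Cavaliere and Georgiev, 2020). Bootstrap failure at points of non-differentiability is also well known (Dümbgen, 1993; Fang and Santos, 2019), but we know of no earlier counterexample to the level of this test. Heinrichs and Schumann (2026) use a different test, which always rescales the estimate to the boundary of the null, and we make no claim about it.

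Section 2 describes the model, the test and the claims of DS. Section 3 states our results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Testing for equivalence in the canonical DiD model

Individuals $i=1,\dots,n$ are observed in the pre-treatment periods $t=1,\dots,T+1$, and $G_i\in\{0,1\}$ indicates the treatment group. The two-way fixed effects model is

$$Y_{i,t}=\mu_i+\lambda_t+\sum_{l=1}^T\beta_l\,G_i\,1\{t=l\}+u_{i,t}.\tag{2.1}$$

Throughout, $\|\cdot\|$ is the maximum norm. For a given $\delta>0$, the hypotheses are

$$H_0:\|\beta\|\ge\delta\qquad\text{vs.}\qquad H_1:\|\beta\|<\delta .$$

Let $\ddot Y$ and $\ddot W$ be the stacked outcomes and regressors after removing individual and period means. Let $S(b)$ be the sum of squares of $\ddot Y-\ddot Wb$, and let $\hat\beta$ minimize it. If $\|\hat\beta\|\ge\delta$, set $\tilde\beta=\hat\beta$. Otherwise let $\tilde\beta$ minimize $S(b)$ subject to $\|b\|=\delta$. Put $\tilde\sigma^2=S(\tilde\beta)/((n-1)T)$.

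A bootstrap sample is $\ddot W\tilde\beta$ plus independent $N(0,\tilde\sigma^2)$ errors. Least squares on $B$ such samples gives $\hat\beta^{(1)},\dots,\hat\beta^{(B)}$. Let $Q^*_\alpha$ be the smallest $x$ at which the empirical distribution function of the $\|\hat\beta^{(b)}\|$ reaches α. The test of DS rejects $H_0$ if

$$\|\hat\beta\|<Q^*_\alpha.\tag{2.2}$$

Let $\mathcal E=\{l:|\beta_l|=\|\beta\|\}$, and let $r_n$ be the rejection probability. Theorem 4.1 of DS asserts the following for spherical errors and every $\alpha\in(0,1/2)$.

- **(C1)** Under $H_0$, $\limsup_n r_n\le\alpha$.
- **(C2)** Under $H_0$, if $\mathcal E$ has one element, then $r_n\to0$ when $\|\beta\|>\delta$, and $r_n\to\alpha$ when $\|\beta\|=\delta$.
- **(C3)** Under $H_1$, $r_n\to1$.

We also consider the *capped test*, which rejects if

$$\|\hat\beta\|<\min\{Q^*_\alpha,\delta\}.\tag{2.3}$$

## 3 Theory and implementation

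### 3.1 Assumptions

**Assumption 3.1.** *The pairs $(G_i,u_i)$, where $u_i=(u_{i,1},\dots,u_{i,T+1})'$, are i.i.d. with $0<P(G_i=1)<1$, $E[u_i\mid G_i]=0$ and $E[u_iu_i'\mid G_i]=\sigma^2I$ for some $\sigma>0$. As $n\to\infty$, the quantities $T,\beta,\delta$ are fixed and $B\to\infty$. The exact bootstrap quantile ($B=\infty$) is allowed.*

This is the setting of DS. Random sampling is taken from their Appendix A. The requirement $B\to\infty$ is implicit in their statement, since for fixed $B$ the first limit in (C2) would be at least $2^{-B}$.

Let $R=(I+\mathbf 1\mathbf 1')/2$, a $T\times T$ correlation matrix, and let $X,Z$ be independent $N(0,R)$ vectors. We may write

$$Z_l=(\xi_l-\xi_0)/\sqrt2,\qquad \xi_0,\dots,\xi_T\ \text{i.i.d. }N(0,1).\tag{3.1}$$

Let $\mathcal A=\{\pm e_1,\dots,\pm e_T\}$ be the signed unit vectors, so that $\|x\|=\max_{a\in\mathcal A}a'x$. For $\beta\ne0$, define

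$$\mathcal A_\beta=\{a\in\mathcal A:a'\beta=\|\beta\|\},\qquad M(x)=\max_{a\in\mathcal A_\beta}a'x,\qquad F(y)=P(M(Z)\le y).$$

The function $F$ is continuous. It equals the standard normal distribution function $\Phi$ when $\mathcal E$ has one element.

Suppose that $k_+$ coordinates of $\beta$ equal $\|\beta\|$ and $k_-$ equal $-\|\beta\|$. By (3.1), $M(Z)\le0$ means that $\xi_0$ lies above $k_+$ specified variables and below $k_-$ others. Counting orderings gives

$$\kappa:=F(0)=\frac{k_+!\,k_-!}{(k_++k_-+1)!}.\tag{3.2}$$

### 3.2 Level and consistency

**Theorem 3.1.** *Let Assumption 3.1 hold and let $\alpha\in(0,1/2)$.*

*(a) The test (2.2) satisfies (C2) and (C3).*

*(b) The test (2.2) satisfies (C1) whenever $\alpha<\kappa$.*

*(c) The capped test (2.3) satisfies (C1), (C2) and (C3) with no further restriction.*

**Remark 3.1.**

(a) The condition $\alpha<\kappa$ says that the α-quantile of $F$ is negative. It is the hypothesis of Dette et al. (2018), made explicit for this model.

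(b) The argument of Bastian et al. (2023) combines a conditional limit theorem for the bootstrap, the directional delta method and bounds on bootstrap quantiles. It treats the differentiable case separately with the bootstrap delta method, and refers to Dette et al. (2018) for consistency and to complete the proof of the exact level. Our proof replaces these steps by the bounds (B.4) and (B.5), which also cover the simulation error in $Q^*_\alpha$. Those papers treat other models, and part of our saving comes from the exact normality of the bootstrap in (2.1).

(c) As in DS, all statements are pointwise in $\beta$.

### 3.3 The rejection probability under ties

It remains to study (2.2) when $\mathcal E$ has several elements. Let $a_x$ maximize $a'x$ over $\mathcal A_\beta$. It is unique for almost every $x$. Put $\gamma(x)=\max\{0,-M(x)\}$ if $\|\beta\|=\delta$, and $\gamma(x)=0$ if $\|\beta\|>\delta$. Define

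$$\pi(x)=P\big(M(x+\gamma(x)Ra_x+Z)\le M(x)\big),\qquad L=P(\pi(X)<\alpha).$$

**Theorem 3.2.** *Let Assumption 3.1 and $H_0$ hold, let $\alpha\in(0,1/2)$, and suppose that $\mathcal E$ has at least two elements. Then the test (2.2) satisfies $r_n\to L$. Thus (C1) holds at $(\beta,\alpha)$ if and only if $L\le\alpha$. Moreover:*

*(a) If $\alpha\le\kappa$, then $L\le\alpha$. When $\|\beta\|>\delta$, we have $L=0$ if and only if $\alpha\le\kappa$.*

*(b) If $T=2$, $\beta=(c,-c)'$ with $c\ge\delta$, and $\alpha=0.45$, then $L>0.53$.*

*(c) Let $T=2m$, and let $\beta$ have $m$ coordinates equal to $c$ and $m$ equal to $-c$, with $c\ge\delta$. If $m=200$ and $\alpha=0.05$, then $L>0.07$. For every fixed α, $L\to1$ as $m\to\infty$.*

**Remark 3.2.**

(a) Parts (b) and (c) refute (C1), however large $c$ is. Noise inflates the maximum of tied coordinates, and the bootstrap adds a second layer of noise. As a result, $Q^*_\alpha$ can exceed $\|\hat\beta\|$ even when $\hat\beta$ is far outside the equivalence region. The cap removes exactly these rejections.

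(b) At the 5% level, $\alpha\le\kappa$ holds for up to 19 tied effects of the same sign, and for up to three of arbitrary signs. It holds in the designs that DS use to simulate the level. We have not tried to minimize $m$ in Theorem 3.2(c).

## 4 Conclusion

Two bounds on the bootstrap p-value give the level and consistency of the constrained bootstrap test for pre-trends. They also show where ties matter: the original test can over-reject when the estimated maximum already exceeds the threshold. Replacing $Q^*_\alpha$ by $\min\{Q^*_\alpha,\delta\}$ requires no extra computation and yields every conclusion of Theorem 4.1 of DS.

## Appendix A Least squares in the canonical DiD model

Let $n_0,n_1$ be the group sizes and put $w_n=2n/(n_0n_1)$. Then $nw_n$ converges in probability to a positive constant. We ignore the events $n_0n_1=0$ and $\tilde\sigma=0$, whose probabilities tend to zero.

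The demeaned regressors are $(G_i-n_1/n)\big(1\{t=l\}-1/(T+1)\big)$. Hence

$$(\ddot W'\ddot W)^{-1}=\frac{n}{n_0n_1}\Big(I-\frac{\mathbf 1\mathbf 1'}{T+1}\Big)^{-1}=w_nR.\tag{A.1}$$

Let $\bar u^{(0)},\bar u^{(1)}$ be the group means of the $u_i$, and put $\Delta=\bar u^{(1)}-\bar u^{(0)}$. Model (2.1) fits every group-by-period mean exactly. Therefore $\hat\beta_l-\beta_l=\Delta_l-\Delta_{T+1}$, and the residual vector of individual $i$ is $u_i-\bar u^{(G_i)}$, centered over time.

The central limit theorem gives $\Delta/(\sigma\sqrt{w_n/2})\to_d N(0,I)$. Centering over time is a projection of rank $T$. Using (3.1) and the law of large numbers, we obtain

$$\frac{\hat\beta-\beta}{\sigma\sqrt{w_n}}\to_d N(0,R),\qquad\frac{S(\hat\beta)}{(n-1)T}\to_p\sigma^2.\tag{A.2}$$

## Appendix B Mathematical proofs

### B.1 Proof of Theorem 3.1

**Step 1: the bootstrap distribution.** Put $g=\max\{0,\delta-\|\hat\beta\|\}$. We claim that, for some $\hat a\in\mathcal A$ with $\hat a'\hat\beta=\|\hat\beta\|$,

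$$\tilde\beta=\hat\beta+gR\hat a,\qquad S(\tilde\beta)=S(\hat\beta)+g^2/w_n.\tag{B.1}$$

This is trivial if $g=0$, so let $g>0$. By (A.1), $S(\hat\beta+h)=S(\hat\beta)+h'R^{-1}h/w_n$. If $\|\hat\beta+h\|=\delta$, choose $a\in\mathcal A$ with $a'(\hat\beta+h)=\delta$. Since $a'Ra=1$, the Cauchy–Schwarz inequality gives

$$g\le\delta-a'\hat\beta=a'h\le(h'R^{-1}h)^{1/2}.$$

Equality throughout holds exactly when $a'\hat\beta=\|\hat\beta\|$ and $h=gRa$. Such an $h$ satisfies the constraint, because $\|Ra\|=a'Ra=1$. This proves (B.1).

By (A.1), given the data, each $\hat\beta^{(b)}$ has the distribution of $\tilde\beta+sZ$, where $s^2=w_n\tilde\sigma^2$. Since $g\le\delta$, (A.2) and (B.1) give $s\to_p0$ for every $\beta$. Under $H_0$ we have $g\le\|\hat\beta-\beta\|\to_p0$. Then $\tilde\sigma\to_p\sigma$, and

$$\tilde\beta\to_p\beta,\qquad X_n:=(\hat\beta-\beta)/s\to_d X.\tag{B.2}$$

**Step 2: two bounds on the p-value.** Let $\hat p$ be the proportion of bootstrap samples with $\|\hat\beta^{(b)}\|\le\|\hat\beta\|$. The test (2.2) rejects exactly when $\hat p<\alpha$. Given the data, $\hat p$ has variance at most $1/(4B)$. Writing $P^*$ for probability given the data, we get

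$$\hat p=P^*\big(a'Z\le v_a\ \text{for all }a\in\mathcal A\big)+o_p(1),\qquad v_a=\frac{\|\hat\beta\|-a'\tilde\beta}{s}.\tag{B.3}$$

Each $a'Z$ is standard normal, and the smallest $v_a$ is

$$\tau_n=(\|\hat\beta\|-\|\tilde\beta\|)/s=-g/s.$$

Keeping only the corresponding inequality gives, for every $\beta$,

$$\hat p\le\Phi(\tau_n)+o_p(1).\tag{B.4}$$

Under $H_0$, if $a\notin\mathcal A_\beta$, then $sv_a\to_p\|\beta\|-a'\beta>0$, so $v_a\to_p\infty$. Dropping these inequalities changes (B.3) by at most $\sum_{a\notin\mathcal A_\beta}\Phi(-v_a)=o_p(1)$. All remaining $v_a$ are at least $\tau_n$. Thus, under $H_0$,

$$\hat p=P^*\big(a'Z\le v_a\ \text{for all }a\in\mathcal A_\beta\big)+o_p(1)\ \ge\ F(\tau_n)+o_p(1).\tag{B.5}$$

**Step 3: conclusion.** Under $H_1$, $g\to_p\delta-\|\beta\|>0$, so $\tau_n\to_p-\infty$. By (B.4), $\hat p\to_p0$. Also $P(\|\hat\beta\|<\delta)\to1$, so (C3) holds for both tests.

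Now assume $H_0$. With probability tending to one, $\hat a\in\mathcal A_\beta$ and hence $\|\hat\beta\|=\|\beta\|+sM(X_n)$. Consequently, with probability tending to one,

$$\tau_n=\begin{cases}0,&\|\beta\|>\delta,\\ \min\{0,M(X_n)\},&\|\beta\|=\delta.\end{cases}\tag{B.6}$$

Since $F$ is continuous, $F(M(X_n))\to_d U$, where $U$ is uniform on $[0,1]$. Therefore $F(\tau_n)$ converges in distribution to $\kappa$ in the first case, and to $\min\{\kappa,U\}$ in the second.

If $\alpha<\kappa$, then (B.5) and the portmanteau theorem give

$$\limsup_n r_n\le P(\min\{\kappa,U\}\le\alpha)=\alpha.$$

This proves (b).

If $\mathcal E$ has one element, then $F=\Phi$, $\kappa=1/2$, and the two bounds give $\hat p=\Phi(\tau_n)+o_p(1)$. So $\hat p$ converges in distribution to $1/2$ or to $\min\{1/2,U\}$, respectively. As $\alpha<1/2$, this gives (C2) and completes (a).

The capped test rejects exactly when $\hat p<\alpha$ and $\tau_n<0$. If $\|\beta\|>\delta$, the probability of this tends to zero by (B.6). If $\|\beta\|=\delta$, then by (B.5) and (B.6), rejection implies $F(M(X_n))+o_p(1)<\alpha$ outside an event of vanishing probability. Hence (C1) holds for every α. Finally, if $\mathcal E$ has one element, then $\hat p=1/2+o_p(1)$ on the event $\tau_n=0$. The two tests then agree with probability tending to one, so (C2) carries over. This proves (c). ∎

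### B.2 Proof of Theorem 3.2

**The limit.** By (B.1) and (B.6), with probability tending to one, $\hat a$ maximizes $a'X_n$ over $\mathcal A_\beta$, and

$$v_a=M(X_n)-a'X_n-\gamma(X_n)\,a'R\hat a\qquad(a\in\mathcal A_\beta).$$

Ties for this maximum have vanishing probability by (B.2). The equality in (B.5) therefore reads $\hat p=\pi(X_n)+o_p(1)$. The function $\pi$ is continuous wherever $a_x$ is unique, so $\hat p\to_d\pi(X)$.

To conclude that $r_n\to L$, we check that $\pi(X)$ has no atoms. Fix distinct $a,b\in\mathcal A_\beta$, which necessarily involve different coordinates. Within the region where $a_x=a$, increase $b'x$ while holding the other coordinates fixed. This tightens the inequality for $b'Z$ in the definition of $\pi(x)$ and leaves the others unchanged. Since $Z$ has a positive density, $\pi$ strictly decreases. Fubini's theorem gives $P(\pi(X)=\alpha)=0$.

**Part (a).** As in (B.5), $\pi(x)\ge F(-\gamma(x))$. For $\alpha\le\kappa$, this gives $L\le P(\min\{\kappa,U\}<\alpha)=\alpha$ when $\|\beta\|=\delta$, and $L=0$ when $\|\beta\|>\delta$. In the latter case, $\pi$ equals the continuous function

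$$\pi_0(x)=P\big(M(x+Z)\le M(x)\big).$$

Since $\pi_0(0)=\kappa$, it follows that $L>0$ if $\alpha>\kappa$.

**A common bound for (b) and (c).** We always have $\pi\le\pi_0$. Indeed, the density of $Z+\gamma Ra_x$ relative to that of $Z$ is $\exp(\gamma a_x'z-\gamma^2/2)$. For $\gamma\ge0$, this is at most one on the set $\{z:M(x+z)\le M(x)\}$, because $a_x'z\le0$ there. Hence, for every $c\ge\delta$,

$$L\ge P(\pi_0(X)<\alpha).\tag{B.7}$$

**Part (b).** The pair $(V_1,V_2)=(Z_1,-Z_2)$ is exchangeable with correlation $-1/2$. In particular, $P(V_1\le0\mid V_2=v)\ge1/2$ for $v\ge0$. With $D=|x_1+x_2|$,

$$\pi_0(x)=P(V_1\le0,\,V_2\le D)=\tfrac12-P(V_1\le0,\,V_2>D)\le\tfrac12\Phi(D).$$

Now $\Phi(1.28)<0.9$ and $X_1+X_2\sim N(0,3)$. For $\alpha=0.45$, (B.7) gives

$$L\ge2\Phi(1.28/\sqrt3)-1>0.53.$$

**Part (c).** Conditioning on $\xi_0$ in (3.1) gives

$$\psi(y):=F(y/\sqrt2)=E\big[\{\Phi(y+\xi_0)\Phi(y-\xi_0)\}^m\big].$$

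Let $A$ be the event $M(X)\le y/\sqrt2$, so that $P(A)=\psi(y)$. Since $X+Z$ has the law of $\sqrt2X$,

$$E[\pi_0(X)1_A]\le P\big(M(X+Z)\le y/\sqrt2\big)=\psi(y/\sqrt2).$$

Markov's inequality on $A$ and (B.7) now yield $L\ge\psi(y)-\psi(y/\sqrt2)/\alpha$.

For each $y$, the function $z\mapsto\Phi(y+z)\Phi(y-z)$ is even and log-concave, so it decreases in $|z|$. For every $d>0$, it follows that

$$L\ge(2\Phi(d)-1)\,\{\Phi(y+d)\Phi(y-d)\}^m-\alpha^{-1}\,\Phi(y/\sqrt2)^{2m}.\tag{B.8}$$

Take $m=200$, $\alpha=0.05$, $y=3$ and $d=1/2$. We have $2\Phi(0.5)-1>0.38$, $\Phi(3.5)\Phi(2.5)>0.9935$ and $\Phi(3/\sqrt2)<0.984$. Thus

$$L>0.38\cdot0.9935^{200}-20\cdot0.984^{400}>0.38\cdot0.27-20\cdot0.0016>0.07.$$

Finally, fix α and $d$, and take $y=\sqrt{3\log m}$. As $m\to\infty$,

$$1-\Phi(y\pm d)=m^{-3/2+o(1)},\qquad 1-\Phi(y/\sqrt2)=m^{-3/4+o(1)}.$$

The right-hand side of (B.8) therefore tends to $2\Phi(d)-1$. Since $d$ is arbitrary, $L\to1$. ∎
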